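\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dev}{\mathrm{Dev}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact misclassification rates for PAC-Bayesian sparse deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes theory bounds the excess misclassification error of a Gibbs posterior from above. We determine this error for the hinge-loss posterior on sparse ReLU networks, with spike-and-slab prior and selected architecture, at inverse temperatures $\lambda\le n$. Our main result is a non-asymptotic two-sided oracle inequality, uniform in $\lambda$, under a mild non-degeneracy condition on the design. Suppose also that networks approximate $m(x)=\E[Y|X=x]$ at a polynomial rate and that $\PP(|m(X)|\le u)\sim cu^\alpha$. Then, for $\lambda=o(n)$ above an explicit threshold, the excess error of a posterior draw is asymptotic to $\frac{c\alpha}{2(\alpha+1)(\alpha+2)}(\lambda/n)^{1+\alpha}$, and it can be estimated from the training data with vanishing relative error. For two smoothness classes we also find the worst-case rate as a function of $\lambda$, up to logarithms. For H\"older regression functions with bounded design density, exactly one polynomial order of $\lambda$ is minimax. For uniform design in dimension at least two, $\alpha=1$ and smoothness above one, every $\lambda\le n$ is polynomially suboptimal, even if it is chosen by an oracle.
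\end{abstract}

\section{Introduction}

Sparse deep networks attain nearly minimax rates in nonparametric regression \citep{SH} and classification \citep{KOK}. Their Bayesian versions with spike-and-slab priors have similar guarantees in regression \citep{PR,CA}. For classification, \citet{Mai} proposed a Gibbs posterior built on the hinge loss, together with a rule for selecting the architecture. The oracle inequalities in that work have a leading constant larger than one, so with noisy labels they do not say how fast the error approaches the Bayes error. They use the inverse temperatures $\lambda=\sqrt n$ and $\lambda\asymp n$, and cross-validation is suggested for practice. This leaves two questions. What is the excess error at a given temperature? Is the method minimax once the temperature is tuned?

On the PAC-Bayesian side, the available rates are upper bounds. Under a noise condition with exponent $\alpha$, they contain a complexity term divided by $\lambda$ and a variance term of order $(\lambda/n)^{1+\alpha}$ \citep{Catoni}. See \citet{Alquier,SM,WY} for related bounds. The variance term comes from an exponential moment inequality that ignores the structure of the prior. One might therefore expect a natural prior on a smooth problem to do much better.

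Lower bounds are known in other settings. \citet{GL} showed that Bayesian classification can be inconsistent, and \citet{ZS} and \citet{ZOS} computed the exact worst-case limiting errors of description-length and PAC-Bayes rules. These results, like those of \citet{LM} in regression, use priors or dictionaries constructed for the purpose. For specific priors, \citet{MS} and \citet{Harel} found the limiting errors of shortest interpolating programs and of interpolating binary threshold networks under independent label noise. These limits concern inconsistent rules. We know of no earlier work giving the first-order excess misclassification error of a consistent Gibbs posterior on deep networks.

We obtain it for the procedure of \citet{Mai} with ReLU activation, leaving the loss, the prior and the selection rule unchanged. Our main result is a two-sided oracle inequality that holds simultaneously over temperatures. Under the design, noise and approximation conditions of Section~\ref{sc_ass}, it has three consequences.
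\begin{enumerate}
\item Above an explicit value of $\lambda$, the variance term is really incurred at every distribution with noise profile $\PP(|m(X)|\le u)\sim cu^\alpha$, however smooth. We find its constant (Corollary~\ref{cor_const}). In the same range, the exponent $\alpha$ and the excess over the Bayes error can be read from the training data (Corollary~\ref{cor_emp}).
\item For two smoothness classes, we find the worst-case rate for all $4\le\lambda\le n$, up to logarithms (Proposition~\ref{prop_curve}). Over H\"older classes with bounded density, exactly one polynomial order of $\lambda$ is minimax, and it is neither $\sqrt n$ nor $n$.
\item With uniform design, $d\ge2$, $\alpha=1$ and smoothness $\beta>1$, no rule for choosing $\lambda\le n$ is minimax (Theorem~\ref{thm_oracle}).
\end{enumerate}

The reason is that the prior gives substantial mass to networks that behave as random codes, and the posterior uses them to fit noise near the decision boundary. The idea of placing a pseudorandom generator inside a predictor is taken from \citet{MS} and \citet{Harel}. Our generator uses bit extraction \citep{BHLM} and the tent map \citep{Telgarsky}. Our change of measure is a reverse information projection in the sense of \citet{Li} and \citet{GM}. The new difficulty is that a consistent posterior stores only $J\asymp n(\lambda/n)^{2+\alpha}$ nats of noise, and $J$ may be a small power of $n$. All errors must be $o(J)$ rather than $o(n)$. We achieve this with a short code in which many observations share each random symbol, and with an exponential inequality localized to the noisy region.

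Section~\ref{sc_method} describes the problem and the procedure. Section~\ref{sc_main} states the results, and Section~\ref{sc_proof} contains the proofs.

\subsubsection*{Notations}
We write $(u)_+=\max(u,0)$ and $[u]_a=\max(-a,\min(u,a))$, and we set $\sign(0)=1$. The usual $\beta$-H\"older norm is $\|\cdot\|_{\mathcal C_\beta}$. The letter $C$ denotes constants that may change from line to line and do not depend on $n$ or $\lambda$. We write $a\approx b$ if $a/b$ and $b/a$ are at most $C\log^Cn$. Throughout,
\[
\tau=\lambda/n,\qquad t=\tanh\tau .
\]

\section{Problem and method}\label{sc_method}

\subsection{Problem statement}
We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[-1,1]^d\times\{-1,1\}$ with law $P$. Put $m(x)=\E[Y|X=x]$. The error of a network $f_\theta$ and the Bayes error are
\[
R(\theta)=\PP(Y\ne\sign f_\theta(X)),\qquad R^*=\tfrac12(1-\E|m(X)|).
\]

\subsection{Deep neural networks}
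A network of depth $L$ and width $D$ is a composition of $L$ affine maps, with the ReLU $u\mapsto(u)_+$ applied to the $D$ units of each hidden layer. Its $T$ coefficients, biases included, are called weights. They lie in $[-C_B,C_B]$, where $C_B\ge2$ is fixed. A model is a triple $\M=(S,L,D)$ with $L\ge3$, $d\le D\le\max(e^L,d)$ and $1\le S\le T$, where $S$ counts the active weights.

\subsection{EWA procedure with the hinge loss}
The spike-and-slab prior $\pi_\M$ chooses $S$ of the $T$ weights uniformly at random, draws them independently and uniformly from $[-C_B,C_B]$, and sets the others to zero. The model has weight ${\rm p}_\M=2^{-L}{\rm p}_{D|L}{\rm p}_{S|L,D}$, where the last two factors are uniform on the ranges above. The exponentially weighted aggregate (EWA), or Gibbs posterior, in model $\M$ is
\[
\hat\rho^\M_\lambda(d\theta)\propto e^{-\lambda r^h_n(\theta)}\pi_\M(d\theta),\qquad
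r_n^h(\theta)=\frac1n\sum_{i=1}^n(1-Y_if_\theta(X_i))_+ .
\]
As in \citet{Mai}, the selected model $\hat\M$ minimizes
\begin{equation}\label{eq_sel}
\int r^h_n\,d\hat\rho^\M_\lambda+\frac{\KL(\hat\rho^\M_\lambda,\pi_\M)+\log(1/{\rm p}_\M)}{\lambda}
=-\frac1\lambda\log\Big({\rm p}_\M\int e^{-\lambda r_n^h}d\pi_\M\Big).
\end{equation}
A minimizer exists because $\sum_\M{\rm p}_\M\le1$. Ties are broken in a fixed order. We write $\hat\rho_\lambda=\hat\rho_\lambda^{\hat\M}$ and study its excess error and its complexity,
\[
\mathcal E(\lambda)=\int R\,d\hat\rho_\lambda-R^*,\qquad
K(\lambda)=\KL(\hat\rho_\lambda,\pi_{\hat\M})+\log(1/{\rm p}_{\hat\M}).
\]
The complexity depends only on the data.

\section{Main results}\label{sc_main}

\subsection{Assumptions}\label{sc_ass}

\begin{assume}[Design]\label{as_design}
There are $C_0,\kappa>0$ such that $\PP(\|X_1-X_2\|_\infty\le u)\le C_0u^\kappa$ for all $u>0$.
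\end{assume}

This holds if $X$ has a bounded density on the cube, or on a compact smooth submanifold of positive dimension. It is the only assumption of Theorem~\ref{thm_main}. The next two are used to derive rates.

\begin{assume}[Noise]\label{as_noise}
There are $C_1,\alpha>0$ such that $\PP(|m(X)|\le u)\le C_1u^\alpha$ for all $u>0$.
\end{assume}

\begin{assume}[Approximation]\label{as_approx}
There are $C_2,\nu>0$ with the following property. For every $\delta\in(0,1]$, some network $f_0$ satisfies $|f_0(X)-m(X)|\le\delta$ almost surely, has depth at most $C_2\log(2/\delta)$, and has width and number of nonzero weights at most $C_2\delta^{-\nu}\log(2/\delta)$.
\end{assume}

Let $\mathcal P(\alpha,\nu)$ be the set of laws satisfying these three assumptions with given constants.

\subsection{General results}

Define two functionals of the law of $|m(X)|$:
\begin{equation}\label{eq_VI}
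V(\tau)=\frac12\,\E\Big[|m(X)|\Big(1-\frac{|m(X)|}{t}\Big)_+\Big],\qquad
I(\tau)=\int_0^t\artanh(u)\,\PP(|m(X)|\le u)\,du .
\end{equation}
The first is the excess error of a rule that predicts at $x$ a random sign with mean $[m(x)/t]_1$. This is the optimal reproduction law for a binary source at Hamming distortion $(1-t)/2$, and $I(\tau)$ is the corresponding rate averaged over $X$ \citep[Chapter 10]{CT}. We measure the distance of the posterior from these two values by
\[
\Dev(\lambda)=\lambda\int\big|R(\theta)-R^*-V(\tau)\big|\,\hat\rho_\lambda(d\theta)+\big|K(\lambda)-nI(\tau)\big| .
\]

\begin{theorem}\label{thm_main}
Suppose that Assumption~\ref{as_design} holds. Let $4\le\lambda_0\le n$ and $\tau_0=\lambda_0/n$. Let $f_0$ be any network with at most $S_0\ge1$ nonzero weights, depth $L_0\le n$ and width at most $n$, such that $|f_0(X)-m(X)|\le\delta$ almost surely. Put
\[
q=\PP(|m(X)|\le3\tau_0+\delta),\qquad J=nq\tau_0^2,\qquad
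\Delta=nq\,\delta\min(\delta,\tau_0)+L_0^2\,(S_0+J^{6/7})\log^3n .
\]
Then
\[
\E\sup_{\lambda_0/2\le\lambda\le\lambda_0}\Dev(\lambda)\le C\big(J^{2/3}\Delta^{1/3}+\Delta\big),
\]
where $C$ depends only on $d,C_B,C_0,\kappa$.
\end{theorem}

The terms $\lambda V(\tau)$ and $nI(\tau)$ are at most $J$, and they are of order $J$ for polynomial noise profiles when $\delta\le\tau_0$. The theorem then identifies both quantities as soon as $\Delta=o(J)$. The absolute value is inside the integral, so the result describes individual posterior draws. The supremum is inside the expectation, so it covers temperatures chosen from the data.

For $\mathcal P(\alpha,\nu)$, put
\[
\tau_*=n^{-1/(2+\alpha+\nu)},\qquad\lambda_*=n\tau_*,\qquad\lambda_+=\lambda_*\log^3n .
\]

\begin{theorem}\label{thm_path}
As $n\to\infty$,
\begin{equation}\label{eq_path}
\sup_{P\in\mathcal P(\alpha,\nu)}\E\sup_{\lambda_+\le\lambda\le n}\frac{\Dev(\lambda)}{n\tau^{2+\alpha}}\longrightarrow0 .
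\end{equation}
Moreover, for $n$ large enough, all $P\in\mathcal P(\alpha,\nu)$ and all $4\le\lambda\le n$,
\begin{equation}\label{eq_upper}
\E\Big[\mathcal E(\lambda)+\frac{K(\lambda)}\lambda\Big]\le C\Big(\tau^{1+\alpha}+\lambda^{-\frac{1+\alpha}{1+\alpha+\nu}}\Big)\log^6n .
\end{equation}
\end{theorem}

Inequality \eqref{eq_upper} has the familiar PAC-Bayes form, and its two terms are equal at $\lambda_*$. The new statement is \eqref{eq_path}, which is valid down to a logarithmic factor from this balance point.

\begin{corollary}\label{cor_const}
Suppose that Assumptions~\ref{as_design} and \ref{as_approx} hold and that $\PP(|m(X)|\le u)\sim cu^\alpha$ as $u\downarrow0$, with $c,\alpha>0$. Let $\hat\lambda\in[\lambda_+,n/2]$ be any function of the data such that $\hat\tau=\hat\lambda/n\to0$ in probability, and draw $\hat\theta\sim\hat\rho_{\hat\lambda}$. Then, in probability,
\[
\frac{R(\hat\theta)-R^*}{\hat\tau^{1+\alpha}}\longrightarrow\frac{c\,\alpha}{2(\alpha+1)(\alpha+2)},\qquad
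\frac{K(\hat\lambda)}{n\hat\tau^{2+\alpha}}\longrightarrow\frac{c}{\alpha+2}.
\]
\end{corollary}

Smoothness affects the range of temperatures in which these limits hold, but it does not affect their values.

\begin{remark}
The proofs apply unchanged to the hierarchical posterior proportional to $e^{-\lambda r_n^h}\sum_\M{\rm p}_\M\pi_\M$. They concern exact posteriors and use models whose depth is a power of $n$. We make no claim about variational approximations, priors restricted to logarithmic depth, or $\lambda>n$. The remainder terms are not optimized.
\end{remark}

\subsection{Rates in specific settings}

\begin{example}[H\"older regression function]\label{ex_1}
Fix $\alpha,\beta>0$ and a sufficiently large constant $C_3$. Consider all laws such that $X$ has a density bounded by $C_3$, $\|m\|_{\mathcal C_\beta}\le C_3$, and $\PP(|m(X)|\le u)\le C_3u^\alpha$ for all $u>0$. Put $\nu=d/\beta$.
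\end{example}

\begin{example}[Smooth boundary and uniform design]\label{ex_2}
Fix $d\ge2$ and $\beta>0$. Consider all laws such that $X$ is uniform on $[-1,1]^d$ and
\[
m(x)=\tfrac12\big(x_d-w(x_1,\dots,x_{d-1})\big)
\]
for some $w:\mathbb R^{d-1}\to\mathbb R$ with $\|w\|_{\mathcal C_\beta}\le1/2$. Here $\PP(|m(X)|\le u)=2u$ for $u\le1/4$. Put $\alpha=1$ and $\nu=(d-1)/\beta$.
\end{example}

By Lemma~\ref{lem_SH}, each class is contained in $\mathcal P(\alpha,\nu)$.

\begin{proposition}\label{prop_curve}
In both examples, for $n$ large enough and uniformly over $4\le\lambda\le n$,
\[
\sup_P\E\,\mathcal E(\lambda)\approx\Big(\frac\lambda n\Big)^{1+\alpha}+\lambda^{-\frac{1+\alpha}{1+\alpha+\nu}} .
\]
\end{proposition}

\begin{remark}
In Example~\ref{ex_1}, the choice $\lambda=\lambda_*$ gives $n^{-(1+\alpha)\beta/((2+\alpha)\beta+d)}$ up to logarithms. This is the minimax rate for bounded densities \citep[Section 4]{AT}. (Their noise condition omits the set $\{m=0\}$. For our class, the same lower bound follows from Assouad's lemma and the family in Lemma~\ref{lem_cube}.) Every other polynomial order of $\lambda$ loses a power of $n$. Thus one deterministic sequence of temperatures can be optimal for two such classes only if they have the same value of $\alpha+d/\beta$.

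In particular, $\lambda=\sqrt n$ is always suboptimal, and $\lambda\asymp n$ is not consistent on the whole class. This does not contradict \citet{Mai}, whose fast rate assumes a stronger noise condition and has a leading constant larger than one.
\end{remark}

\subsection{Data-driven temperatures}

The exact law turns the complexity into an estimate of the excess error.

\begin{corollary}\label{cor_emp}
In the setting of Corollary~\ref{cor_const}, put
\[
\hat\alpha=\log_2\frac{K(2\hat\lambda)}{K(\hat\lambda)}-2,\qquad
\hat{\mathcal E}=\frac{\hat\alpha}{2(\hat\alpha+1)}\,\frac{K(\hat\lambda)}{\hat\lambda}.
\]
Then $\hat\alpha\to\alpha$ and $\hat{\mathcal E}/(R(\hat\theta)-R^*)\to1$ in probability.
\end{corollary}

The formula needs no test sample and does not involve $R^*$, $c$ or $\alpha$. It does require $\hat\lambda\ge\lambda_+$. When $\alpha>\nu$, it covers excess errors that are polynomially smaller than $n^{-1/2}$.

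Our last result bounds what any tuning can achieve. The infimum below may use both the sample and the true law.

\begin{theorem}\label{thm_oracle}
In Example~\ref{ex_2}, for $n$ large enough,
\[
\sup_P\E\inf_{0<\lambda\le n}\mathcal E(\lambda)\approx n^{-\frac{2\beta}{3\beta+d-1}} .
\]
\end{theorem}

For uniform design on the cube, a $\beta$-H\"older regression function and noise exponent $\alpha$, a local polynomial plug-in classifier has excess error at most $Cn^{-\beta(1+\alpha)/(2\beta+d)}$ \citep[Theorem 3.3]{AT}. In Example~\ref{ex_2} this is $Cn^{-2\beta/(2\beta+d)}$. Hence, for every $\beta>1$, the hinge-loss posterior is polynomially suboptimal under any selection of $\lambda\le n$, including cross-validation. Its rate is the one obtained by \citet{Tsybakov} when only the boundary is assumed smooth. The posterior therefore gains nothing from the smoothness of $m$ across the boundary, much as in the cube-root phenomenon of \citet{KP}.

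\section{Proof}\label{sc_proof}

Let $\Pi=\sum_\M{\rm p}_\M\pi_\M$, a measure of mass at most one on the disjoint union of the models. Put
\[
\Psi(\lambda)=\max_\M\log\Big({\rm p}_\M\int e^{-\lambda r_n^h}d\pi_\M\Big),\qquad\hat r(\lambda)=\int r_n^h\,d\hat\rho_\lambda .
\]
The function $\Psi$ is a maximum of convex functions, and $-\hat r(\lambda)$ is a subgradient at $\lambda$. By \eqref{eq_sel},
\begin{equation}\label{eq_K}
K(\lambda)=\int\log\frac{d\hat\rho_\lambda}{d\Pi}\,d\hat\rho_\lambda=-\lambda\hat r(\lambda)-\Psi(\lambda).
\end{equation}
For $\lambda<\lambda'$, the subgradient inequality gives $K(\lambda')-K(\lambda)\ge\lambda(\hat r(\lambda)-\hat r(\lambda'))\ge0$, so $K$ is nondecreasing. Jensen's inequality gives, for every $\hat\rho_\lambda$-integrable $F$,
\begin{equation}\label{eq_DV}
\int F\,d\hat\rho_\lambda\le K(\lambda)+\log\int e^Fd\Pi .
\end{equation}
Finally, at a given $\lambda$, define $\mu=[m]_t$ and
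\[
W_\theta(x,y)=\frac{(1+t)\,e^{-\tau(1-yf_\theta(x))_+}}{1+y\mu(x)},\qquad
G(\lambda)=\sum_{i=1}^n\log\frac{1+Y_i\mu(X_i)}{1+t}-\Psi(\lambda).
\]
We will use the identities
\begin{gather}
\sum_i\log W_\theta(X_i,Y_i)=-\lambda r_n^h(\theta)-\Psi(\lambda)-G(\lambda),\label{eq_WG}\\
e^{-\tau(1-y\xi)}=\frac{1+ty\xi}{1+t}\qquad\text{for }y,\xi\in\{-1,1\}.\label{eq_bsc}
\end{gather}
The two main ingredients, Lemmas~\ref{lem_point} and \ref{lem_gap}, are proved at the end of the section.

\subsection*{Proof for the general results}

\begin{proof}[\bf Proof of Theorem~\ref{thm_main}]
Note that $\Delta\ge\max(1,\sqrt J)$. Let $N$ be a positive multiple of $4$, put $h=\lambda_0/N$, and consider the grid $\lambda_j=jh$ for $N/4\le j\le5N/4$. The corresponding values $t_j=\tanh\tau_j$ satisfy $\tau_0/5\le t_j\le5\tau_0/4$. Each $\lambda\in[\lambda_0/2,\lambda_0]$ lies in some $[\lambda_j,\lambda_{j+1}]$ with $N/2\le j<N$.

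\medskip\noindent\textit{Step 1: the complexity.}
Put $\tilde\Psi(\lambda)=\Psi(\lambda)+\tau\sum_i(1-Y_i\sign m(X_i))$, which differs from $\Psi$ by a linear function of $\lambda$. By \eqref{eq_bsc},
\[
\tilde\Psi(\lambda)=\sum_i\chi_i-G(\lambda),\qquad\chi_i=\log\frac{1+Y_i\mu(X_i)}{1+tY_i\sign m(X_i)} .
\]
We have $|\chi_i|\le2\tau\mathbf 1\{|m(X_i)|<t\}$. As a function of $\tau$, the conditional mean $\E[\chi_i|X_i]$ vanishes while $t\le|m(X_i)|$, and afterwards it has derivative $t-|m(X_i)|$. Thus $\bar\Psi(\lambda):=n\E\chi_1$ satisfies $\bar\Psi(0)=0$ and
\[
\bar\Psi'(\lambda)=\E(t-|m(X)|)_+ .
\]
This derivative is $(q/n)$-Lipschitz on $[0,5\lambda_0/4]$. Integration by parts gives $\lambda\bar\Psi'(\lambda)-\bar\Psi(\lambda)=nI(\tau)$.

Let $\mathcal D=\max_j|\tilde\Psi(\lambda_j)-\bar\Psi(\lambda_j)|$. On the grid, $\sum_i\chi_i$ has variance at most $CJ$. Lemma~\ref{lem_gap} therefore gives $\E\mathcal D\le CN\Delta$.

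Take $\lambda\in[\lambda_j,\lambda_{j+1}]$. By convexity, all subgradients of $\tilde\Psi$ on this interval lie between the slopes of its chords on the two neighbouring intervals. They are therefore within
\[
\eta:=2\mathcal D/h+2hq/n
\]
of $\bar\Psi'(\lambda)$. In particular, $|\tilde\Psi(\lambda)-\bar\Psi(\lambda)|\le\mathcal D+2h\eta$. By \eqref{eq_K}, $K(\lambda)=\lambda\tilde\Psi'(\lambda)-\tilde\Psi(\lambda)$ for a subgradient $\tilde\Psi'(\lambda)$. Hence
\begin{equation}\label{eq_step1}
|K(\lambda)-nI(\tau)|\le2\lambda_0\eta,\qquad\E[\lambda_0\eta]\le C(N^2\Delta+J/N).
\end{equation}
The same bound on the subgradients gives
\begin{equation}\label{eq_breg}
\Psi(\lambda_j)-\Psi(\lambda)+\hat r(\lambda)(\lambda_j-\lambda)\le2h\eta .
\end{equation}

\medskip\noindent\textit{Step 2: the error.}
Put $s=1/(12N)$, $\Phi_j(\theta)=R(\theta)-R^*-V(\tau_j)$ and
\[
\zeta_i=m(X_i)\mathbf 1\{|m(X_i)|\le3\tau_0\}\,(Y_i-m(X_i)).
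\]
Write $W^{(j)}_\theta$ for $W_\theta$ at $\lambda_j$, and define
\[
Z_j^\pm=\int e^{\mp2nst_j\Phi_j(\theta)}\prod_{i}W^{(j)}_\theta(X_i,Y_i)(1\mp s\zeta_i)\;\Pi(d\theta).
\]
Since $2t_j\le3\tau_0\le15t_j$, Lemma~\ref{lem_point} and Fubini's theorem give $\E Z_j^\pm\le1$.

For $|u|\le1/2$ we have $\log(1+u)\ge u-u^2$. Thus $\prod_i(1\mp s\zeta_i)\ge e^{-\Xi}$, where $\Xi=s|\sum_i\zeta_i|+s^2\sum_i\zeta_i^2$. The $\zeta_i$ are independent and centred, with $\E\zeta_i^2\le9q\tau_0^2$. So $\E\Xi\le3s\sqrt J+9s^2J$.

Apply \eqref{eq_DV} to $F=2nst_j|\Phi_j|+\sum_i\log W_\theta^{(j)}(X_i,Y_i)$. Using \eqref{eq_K}, \eqref{eq_WG} and \eqref{eq_breg}, we obtain, for all $\lambda\in[\lambda_j,\lambda_{j+1}]$,
\[
2nst_j\int|\Phi_j|\,d\hat\rho_\lambda\le G(\lambda_j)+2h\eta+\Xi+\log(Z_j^++Z_j^-).
\]
As $nt_j\ge\lambda_0/5$, this yields
\[
\lambda_0\int|\Phi_j|\,d\hat\rho_\lambda\le30N\Big[\Xi+\sum_{l}\big(|G(\lambda_l)|+Z_l^++Z_l^-\big)\Big]+60\lambda_0\eta ,
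\]
where the sum runs over the grid. The right-hand side does not depend on $\lambda$, and its expectation is at most $C(N^2\Delta+J/N)$.

By \eqref{eq_VI}, $V$ is $(q/2)$-Lipschitz on $(0,\tau_0]$, so $\lambda_0|V(\tau)-V(\tau_j)|\le J/N$. Together with \eqref{eq_step1}, this gives
\[
\E\sup_{\lambda_0/2\le\lambda\le\lambda_0}\Dev(\lambda)\le C(N^2\Delta+J/N).
\]
Take $N=4\max(1,\lceil(J/\Delta)^{1/3}\rceil)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_path}]
We apply Theorem~\ref{thm_main} to the networks of Assumption~\ref{as_approx} with $\delta\ge\tau_*$. For large $n$, their depths and widths are at most $n$.

First let $\varrho:=\lambda_0/\lambda_*\ge1$, and take $\delta=\tau_*$. Put $\bar J=n\tau_0^{2+\alpha}=\tau_*^{-\nu}\varrho^{2+\alpha}$. Then $q\le C\tau_0^\alpha$, $J\le C\bar J$ and
\begin{equation}\label{eq_ratio}
\Delta/\bar J\le C\big(\varrho^{-2}+\varrho^{-2-\alpha}\log^6n+\tau_*^{\nu/7}\log^5n\big).
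\end{equation}
The blocks $[\lambda_0/2,\lambda_0]$ with $\lambda_0=n2^{-l}\ge\lambda_+$ cover $[\lambda_+,n]$. Each contributes at most $C((\Delta/\bar J)^{1/3}+\Delta/\bar J)$ to \eqref{eq_path}. The first two terms of \eqref{eq_ratio} produce geometric series starting from $\varrho\ge\log^3n$, whose sums tend to zero. The third term is polynomially small and there are $O(\log n)$ blocks. This proves \eqref{eq_path}.

For \eqref{eq_upper}, take $\lambda_0=\lambda$. Theorem~\ref{thm_main} gives
\[
\E[\lambda\mathcal E(\lambda)+K(\lambda)]\le C(J+\Delta).
\]
If $\lambda\ge\lambda_*$, this is at most $Cn\tau^{2+\alpha}\log^6n$ by \eqref{eq_ratio}. If $\lambda<\lambda_*$, take $\delta=\lambda^{-1/(1+\alpha+\nu)}\ge\tau_*\ge\tau$. Then $q\le C\delta^\alpha$ and $J\le nq\delta\tau\le C\lambda\delta^{1+\alpha}=C\delta^{-\nu}$. Hence $J+\Delta\le C\lambda^{\nu/(1+\alpha+\nu)}\log^6n$. Divide by $\lambda$ in both cases.
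\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor_const} and \ref{cor_emp}]
The assumed profile implies Assumption~\ref{as_noise}. Integration by parts gives, as $\tau\to0$,
\[
V(\tau)=\frac12\int_0^t\Big(\frac{2u}t-1\Big)\PP(|m(X)|\le u)\,du
\sim\frac c2\Big(\frac2{\alpha+2}-\frac1{\alpha+1}\Big)\tau^{1+\alpha}.
\]
Also $I(\tau)\sim c\tau^{2+\alpha}/(\alpha+2)$. Corollary~\ref{cor_const} follows from \eqref{eq_path} and Markov's inequality. The limit for $K$ holds at $2\hat\lambda$ as well, so $K(2\hat\lambda)/K(\hat\lambda)\to2^{2+\alpha}$. Corollary~\ref{cor_emp} follows.
\end{proof}

\subsection*{Proof for the specific settings}

\begin{proof}[\bf Proof of Proposition~\ref{prop_curve}]
The upper bound is \eqref{eq_upper}.

Suppose $\lambda\ge\lambda_+$, so that the term $\tau^{1+\alpha}$ dominates. Take a law in the class with $\PP(|m(X)|\le u)=cu^\alpha$ for small $u$. In Example~\ref{ex_2}, every law has this property. In Example~\ref{ex_1}, take $m(x)=x_1^l$ for an integer $l\ge1/\alpha$, with design density proportional to $|x_1|^{l\alpha-1}$. The expansion of $V$ above and its monotonicity give $V(\tau)\ge\tau^{1+\alpha}/C$ for all $\tau\le1$. The lower bound then follows from \eqref{eq_path}.

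Suppose now $\lambda\le\lambda_+$, so that the second term dominates up to logarithms. By \eqref{eq_upper},
\[
\sup_P\E K(\lambda)\le\bar K:=C\lambda^{\nu/(1+\alpha+\nu)}\log^Cn .
\]
Take the family $(P_v)$ of Lemma~\ref{lem_cube} with $8\bar K\le N\le C\bar K$. Draw $v$ uniformly from $\{-1,1\}^N$, and then draw the sample from $P_v$. Let $d_v(\theta)$ be the Hamming distance between $\hat v(\theta)$ and $v$, and put
\[
U=\inf_{0<\lambda'\le\lambda}\int d_v\,d\hat\rho_{\lambda'}\in[0,N].
\]
By \eqref{eq_DV} and the monotonicity of $K$,
\[
N/2-U\le K(\lambda)+\log\int e^{N/2-d_v}\,d\Pi .
\]
For fixed $\theta$, Hoeffding's lemma gives $\E e^{N/2-d_v(\theta)}\le e^{N/8}$. Jensen's inequality then gives $\E U\ge N/2-N/8-N/8=N/4$. Hence $U\ge N/8$ with probability at least $1/8$. On this event, Lemma~\ref{lem_cube} gives
\begin{equation}\label{eq_under}
\inf_{0<\lambda'\le\lambda}\mathcal E(\lambda')\ge C^{-1}N^{-(1+\alpha)/\nu}\ge\frac{\lambda^{-(1+\alpha)/(1+\alpha+\nu)}}{C\log^Cn}.
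\end{equation}
The supremum over $P$ is at least the average over $v$, which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_oracle}]
Here $\tau_*^2=n^{-2\beta/(3\beta+d-1)}$. The upper bound is \eqref{eq_upper} at $\lambda_*$.

For the lower bound, apply \eqref{eq_under} with $\lambda=\lambda_+$. With probability at least $1/8$, we have $\inf_{\lambda\le\lambda_+}\mathcal E(\lambda)\ge\tau_*^2/(C\log^Cn)$. All laws in Example~\ref{ex_2} satisfy $V(\tau)\ge\tau^2/C$ for $\tau\le1$, with the same $C$. By \eqref{eq_path}, $\inf_{\lambda_+\le\lambda\le n}\mathcal E(\lambda)\ge\tau_*^2/C$ with probability $1-o(1)$, uniformly in $v$. Both bounds hold together with probability at least $1/8-o(1)$.
\end{proof}

\subsection*{Auxiliary lemmas}

The first lemma holds for any measurable function in place of $f_\theta$. The parameter $s$ may have either sign, which is what makes our bounds two-sided.

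\begin{lemma}\label{lem_point}
Let $2t\le A\le15t$, $|s|\le1/45$ and $\zeta=m(X)\mathbf 1\{|m(X)|\le A\}(Y-m(X))$. For every $\theta$,
\[
\E\big[W_\theta(X,Y)(1-s\zeta)\big]\le1+2st\,\big(R(\theta)-R^*-V(\tau)\big).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sign f_\theta$ and $g=\mu/t$. Then $R(\theta)-R^*-V(\tau)=-\frac12\E[m(\sigma-g)]$. It suffices to bound the conditional expectation given $X=x$ by $1-stm(\sigma-g)$. Fix $x$ and put
\[
u=[f_\theta(x)]_1,\qquad a=\frac{\cosh\tau u}{\cosh\tau},\qquad b=\frac{\sinh\tau u}{\cosh\tau},\qquad z=b-a\mu .
\]
We have $a\le1$ and $|b|\le at$. Since $(1-yf_\theta(x))_+\ge1-yu$,
\[
W_\theta(x,y)\le\frac{a+by}{1+y\mu}=a+\frac{z(y-\mu)}{1-\mu^2}.
\]
Let $\psi=sm\mathbf 1\{|m|\le A\}$ and $\epsilon=|m-\mu|/(1-\mu^2)$. The bound $|b|\le at$ implies $z(m-\mu)\le0$. Also $0\le1-(1-m^2)/(1-\mu^2)\le2\epsilon$. As $1-s\zeta>0$, the conditional expectation is at most
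\begin{equation}\label{eq_cond}
a+\frac{z(m-\mu)}{1-\mu^2}-\psi z\,\frac{1-m^2}{1-\mu^2}\le a-\psi z-(1-2|\psi|)\,\epsilon|z| .
\end{equation}

Suppose $|m|\le A$, so that $|\psi|\le t/3$. We have
\[
|t\sigma-b|=\frac{\sinh\tau-\sinh\tau|u|}{\cosh\tau}=(1-a)\coth\frac{\tau(1+|u|)}2\le\frac{2(1-a)}t .
\]
Since $t(\sigma-g)-z=(t\sigma-b)-(1-a)\mu$, it follows that $|t(\sigma-g)-z|\le3(1-a)/t$. So \eqref{eq_cond} is at most $a-\psi t(\sigma-g)+(1-a)$, as required.

Suppose $|m|>A$. Then $\psi=0$, $g=\sign m$ and $\epsilon\ge|m|/2$. If $\sigma=g$, then \eqref{eq_cond} is at most $1$. If $\sigma=-g$, then $|z|\ge at$, and \eqref{eq_cond} is at most $a(1-t|m|/2)\le1-2|s|t|m|$. Both cases give the required bound.
\end{proof}

\begin{lemma}\label{lem_gap}
In the setting of Theorem~\ref{thm_main}, $\E|G(\lambda)|\le C\Delta$ for every $\lambda\in[\lambda_0/4,5\lambda_0/4]$.
\end{lemma}

\begin{proof}
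\textit{Step 1: reduction to a random code.}
By \eqref{eq_WG} and Lemma~\ref{lem_point} with $s=0$,
\[
\E e^{-G}\le\E\int\prod_iW_\theta(X_i,Y_i)\,d\Pi\le1 .
\]
So $\E|G|\le\E G+2$, and it remains to bound $\E G$ from above.

Put $\ell=\lceil3\kappa^{-1}\log_2n\rceil$. By Assumption~\ref{as_design}, two design points lie within distance $2^{-\ell}$ with probability at most $C_0/n$. Using one fixed model in the definition of $\Psi$, we always have $G\le-\Psi\le Cn$. This event therefore contributes at most $C$.

From now on, condition on a design outside this event, and write $m_i$ and $\mu_i$ for the values at $X_i$. Put $\delta'=\delta+t/n$ and $\mathcal A=\{i:|m_i|<t+\delta'\}$. Apply Lemma~\ref{lem_code} with $k=\lceil(1+J)^{2/7}\rceil$. If $1\le\xi_if_\theta(X_i)\le1+2/n$, the hinge loss at $X_i$ is at most $1-Y_i\xi_i+2/n$. Part (iii) of that lemma and \eqref{eq_bsc} give
\begin{equation}\label{eq_G}
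G\le\Omega+3+\log\frac{\prod_{i\in\mathcal A}(1+Y_i\mu_i)}{\E_\Q\prod_{i\in\mathcal A}(1+tY_i\xi_i)} .
\end{equation}
The factors with $i\notin\mathcal A$ have cancelled, because $t\xi_i=\mu_i$ for these indices by part (ii).

\medskip\noindent\textit{Step 2: the cost of sharing symbols.}
The denominator in \eqref{eq_G} factorizes over the groups. In one group, number the members of $\mathcal A$ as $1,2,\dots$. Let $\Q_j$ be the law proportional to $\prod_{i<j}(1+tY_i\xi_i)\,\Q$, and put $\bar\xi_j=\E_{\Q_j}\xi_j$. The factor of the group equals $\prod_j(1+tY_j\bar\xi_j)$.

The label $Y_j$ is independent of $\bar\xi_j$. Using $\log u\le u-1$, we get
\begin{equation}\label{eq_regret}
\E\Big[\log\frac{1+Y_j\mu_j}{1+tY_j\bar\xi_j}\,\Big|\,\bar\xi_j\Big]\le\frac{(\mu_j-t\bar\xi_j)(m_j-t\bar\xi_j)}{1-t^2\bar\xi_j^2}.
\end{equation}
The denominator is bounded away from zero because $t\le\tanh(5/4)$. If $\delta\ge t$, the right-hand side is at most $Ct\delta$.

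Suppose $\delta<t$. We have $|m_j-\mu_j|\le\delta'$ and $|\mu_j-t\E_\Q\xi_j|\le\delta'$. So \eqref{eq_regret} is at most
\[
C\delta'^2+Ct^2(\bar\xi_j-\E_\Q\xi_j)^2\le C\delta'^2+2Ct^2\,\KL(\Q,\Q_j),
\]
by Pinsker's inequality. Now
\[
\KL(\Q,\Q_j)=\log\frac{\E_\Q\prod_{i<j}(1+tY_i\xi_i)}{\prod_{i<j}(1+Y_im_i)}+\E_\Q\sum_{i<j}\log\frac{1+Y_im_i}{1+tY_i\xi_i}.
\]
The first term has nonpositive mean, by Jensen's inequality. As in \eqref{eq_regret}, each summand of the second has mean at most $\E_\Q(m_i-t\xi_i)^2/(1-t^2)$. This is at most $Ct^2$, since $|m_i|\le3t$. Thus the mean of \eqref{eq_regret} is at most $C\delta'^2+Ct^4(j-1)$.

The sum of $j-1$ over all members of all groups is the number of pairs in part (i) of Lemma~\ref{lem_code}. In both cases for $\delta$, we conclude that
\[
\E[G\,|\,X_1,\dots,X_n]\le\Omega+C+C|\mathcal A|\,\delta\min(\delta,t)+Ct^4|\mathcal A|(|\mathcal A|-1)/k^4 .
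\]
Without the conditioning, $|\mathcal A|$ is binomial with success probability at most $q$. Hence
\[
\E G\le\Omega+C+Cnq\,\delta\min(\delta,\tau_0)+CJ^2/k^4 .
\]
Finally, $J^2/k^4\le J^{6/7}$ and $k^3\le C(1+J^{6/7})$.
\end{proof}

The next lemma shows that the prior supplies $k^4$ independent symbols at a cost of about $k^3$.

\begin{lemma}\label{lem_code}
Let $n\ge4$ and $\ell=\lceil3\kappa^{-1}\log_2n\rceil$. Let $x_1,\dots,x_n\in[-1,1]^d$ have pairwise sup-norm distances at least $2^{-\ell}$. Let $\mathcal A\subset\{1,\dots,n\}$ and $t\in[1/(2n),1]$, and let $k\le n$ be a positive integer. Let $f_0$ be a network of the size described in Theorem~\ref{thm_main}. There are a partition of $\{1,\dots,n\}$ into groups, a law $\Q$ on $\{-1,1\}^n$ and a model $\M$ with the following properties.
\begin{enumerate}
\item[(i)] At most $16|\mathcal A|(|\mathcal A|-1)/k^4$ unordered pairs from $\mathcal A$ share a group.
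\item[(ii)] Under $\Q$, the groups of coordinates are independent, and $|\E_\Q\xi_i-[f_0(x_i)/t]_1|\le1/n$. If $|f_0(x_i)|\ge t(1+1/n)$, then $\xi_i=\sign f_0(x_i)$ almost surely.
\item[(iii)] With $\Omega=CL_0^2(S_0+k^3)\log^3n$, every $\xi\in\{-1,1\}^n$ satisfies
\[
{\rm p}_\M\,\pi_\M\big\{\theta:\ 1\le\xi_if_\theta(x_i)\le1+2/n\text{ for all }i\big\}\ge e^{-\Omega}\,\Q(\xi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda(u)=2\,{\rm dist}(u,\mathbb Z)$. Its iterates satisfy $\Lambda^{j+1}(u)=\Lambda(2^ju)$. On $[0,1]$ it is the tent map $(2u)_+-2(2u-1)_+$, which preserves the uniform law.

\medskip\noindent\textit{Step 1: addresses.}
Let $H(x)=\Lambda(2^\ell\langle a,x\rangle+a_0)$, with $(a,a_0)$ uniform on $[0,1]^{d+1}$. Each $H(x_i)$ is uniform on $[0,1]$. For $i\ne j$, the variable $2^\ell\langle a,x_i-x_j\rangle$ has an independent summand that is uniform on an interval of length at least one. Modulo one, it therefore has density at most $2$. Using the uniform shift $a_0$, we see that $(H(x_i),H(x_j))$ has density at most $2$.

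Take four independent copies $H_1,\dots,H_4$, and call $(\lfloor kH_r(x)\rfloor)_{r\le4}$ the address of $x$. Two design points share an address with probability at most $(2/k)^4$. By Markov's inequality, the partition by address satisfies (i) with probability at least $1/2$. Put $\gamma=1/(32n^2)$. Some $H_r(x_i)$ lies within $\gamma$ of $k^{-1}\mathbb Z$ with probability at most $8nk\gamma\le1/4$. Fix $H_1,\dots,H_4$ for which (i) holds and this event does not occur.

\medskip\noindent\textit{Step 2: the law $\Q$.}
Take a table of $k^3$ independent uniform variables $\omega_{j_1j_2j_3}\in[0,1]$, with indices in $\{0,\dots,k-1\}$. Put $b=\lceil\log_2(8n^3)\rceil$. To the address $(j_1,j_2,j_3,j_4)$ attach the value $U=\Lambda^{bj_4}(\omega_{j_1j_2j_3})$ and the symbol $\bar U=2^{-b}\lfloor2^bU\rfloor$. Each $U$ is uniform. The map $\Lambda^b$ sends each dyadic interval of length $2^{-b}$ affinely onto $[0,1]$. By induction on $j_4$, the $k^4$ symbols are independent.

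Write $U_i$ and $\bar U_i$ for the value and symbol at the address of $x_i$. Put
\[
v_i=f_0(x_i)/t+1-2U_i,\qquad\bar v_i=f_0(x_i)/t+1-2\bar U_i,
\]
so that $|v_i-\bar v_i|\le n^{-3}/4$. Call the table good if $|\bar v_i|\ge n^{-3}$ for all $i$. This event has probability at least $1-2n^{-2}$.

Let $\Q$ be the law of $\xi=(\sign\bar v_i)_i$ given that the table is good. The conditioning constrains each symbol separately, so the groups remain independent. For a good table, $\xi_i=\sign v_i$. The unconditional mean of $\sign v_i$ is $[f_0(x_i)/t]_1$, and the conditioning changes it by at most $4n^{-2}\le1/n$. The last claim in (ii) follows from $|1-2\bar U_i|\le1$.

\medskip\noindent\textit{Step 3: the network.}
With weights bounded by $2$, a real number $u$ can be carried through a layer as the pair $(u)_+,(-u)_+$. It can be multiplied by a factor polynomial in $n$ using $O(\log n)$ layers of bounded width. We combine five operations.

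(a) \emph{Hashing.} Take the least $\ell'$ with $2^{\ell'}\ge2^{\ell+1}d+1$. Then
\[
H(x)=\Lambda^{\ell'+1}\big(2^{-\ell'}\{2^\ell(\langle a,x\rangle+d)+a_0\}\big),
\]
and the argument lies in $[0,1]$. This takes $O(\log n)$ layers.

(b) \emph{Indicators.} In $O(\log n)$ further layers, compute the $4k$ numbers
\[
e^{(r)}_j=\min\Big\{1,\ \gamma^{-1}\Big(\frac1{2k}-\Big|H_r(x)-\frac{2j+1}{2k}\Big|\Big)_+\Big\},
\]
and carry them through the later layers. At a design point, they are exactly the indicators of the four coordinates of its address.

(c) \emph{Table lookup.} For $j_3=0,\dots,k-1$ in turn, compute the $k$ units $u_{j_1}=(\sum_{j_2}\omega_{j_1j_2j_3}e^{(2)}_{j_2})_+$. Then add $\sum_{j_1}(u_{j_1}+e^{(1)}_{j_1}+e^{(3)}_{j_3}-2)_+$ to a running total. After $O(k)$ layers, the total is the addressed entry $\omega$. Each table entry is used as exactly one weight.

(d) \emph{Extraction.} Iterate the tent map on $\omega$ and accumulate $\sum_{j_4}(\Lambda^{bj_4}(\omega)+e^{(4)}_{j_4}-1)_+$. This takes $O(kb)$ layers and returns $U_i$ at $x_i$.

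(e) \emph{Output.} Compute $f_0$ in parallel, which uses at most $2S_0$ weights because its last layer is duplicated. Form $v=f_0/t+1-2U$, and output $(1+1/n)[2n^3v]_1$.

The network has depth $L\le C(L_0+k\log n)$ and width $D\le Cn$. By adding idle units and $O(\log n)$ layers, we ensure $d\le D\le e^L$. Its active weights are the $k^3$ table entries, the weights copied from $f_0$, and $O(kL)$ others, which we call structural. This defines $\M$.

\medskip\noindent\textit{Step 4: prior mass.}
By Lemma~\ref{lem_lip}, moving the copied weights by at most $n^{-CL_0}$ changes $v$ by at most $n^{-3}/4$. For a good table, the output at $x_i$ is then still exactly $(1+1/n)\xi_i$. By the same lemma, moving the structural weights by at most $n^{-CL}$ changes the output by at most $1/n$. All the resulting parameters belong to the event in (iii).

The prior chooses the required active set with probability at least $T^{-S}$. Given this set, each table entry falls in $[0,1]$ with probability $1/(2C_B)$. Every other active weight falls within $\varepsilon\le1$ of its target with probability at least $\varepsilon/(2C_B)$. Given all these events, the table has the law of Step 2. It is good and produces $\xi$ with probability at least $\Q(\xi)/2$.

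We have $\log T=O(\log n)$ and $\log(1/{\rm p}_\M)=O(L+\log n)$. So (iii) holds with a cost at most
\[
C\big(k^3+S_0L_0+kL^2\big)\log n\le CL_0^2(S_0+k^3)\log^3n .\qedhere
\]
\end{proof}

The following hypercube construction is standard; see \citet{Tsybakov} and \citet{AT}.

\begin{lemma}\label{lem_cube}
In either example, for every $N_0\ge1$ there are an integer $N\in[N_0,CN_0]$, laws $(P_v)_{v\in\{-1,1\}^N}$ in the class and a map $\theta\mapsto\hat v(\theta)\in\{-1,1\}^N$ such that, under $P_v$,
\[
R(\theta)-R^*\ge C^{-1}N^{-(1+\alpha)/\nu}\cdot\frac{\#\{j:\hat v_j(\theta)\ne v_j\}}N .
\]
\end{lemma}

\begin{proof}
Let $d'=d$ in Example~\ref{ex_1} and $d'=d-1$ in Example~\ref{ex_2}. Tile $[-1,0]^{d'}$ with $N=s^{-d'}$ cubes of side $s$. Let $\varphi_j$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported inside the $j$th cube and equals one on its core, the concentric cube of side $s/2$. Put $\delta=c_0s^\beta=c_0N^{-1/\nu}$. For small $c_0$, all sums $\delta\sum_jv_j\varphi_j$ have H\"older norm at most $1/2$.

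In Example~\ref{ex_1}, take $m_v=m_0+\delta\sum_jv_j\varphi_j$. Here $m_0$ is smooth with values in $[0,1/2]$, vanishes for $x_1\le0$ and equals $1/2$ for $x_1\ge1/2$. Spread mass $\delta^\alpha$ uniformly over the cores $A_j$, and the remaining mass uniformly over $\{x_1\ge1/2\}$. The density is bounded, and
\[
\PP(|m_v(X)|\le u)\le\delta^\alpha\mathbf 1\{u\ge\delta\}+\mathbf 1\{u\ge1/2\}\le Cu^\alpha .
\]
In Example~\ref{ex_2}, take $w_v=-\delta\sum_jv_j\varphi_j$, and let $A_j$ be the product of the $j$th core with $[-\delta/2,\delta/2]$.

In both cases, the law of $X$ does not depend on $v$, $\PP(X\in A_j)\ge\delta^\alpha/(CN)$, and $v_jm_v\ge\delta/4$ on $A_j$. Let $\hat v_j(\theta)$ be the majority value of $\sign f_\theta$ on $A_j$. The claim follows from $R(\theta)-R^*=\E[|m|\mathbf 1\{\sign f_\theta\ne\sign m\}]$.
\end{proof}

\begin{lemma}\label{lem_lip}
For two networks of depth $L$ and width $D\ge d$, and $\Gamma=C_B(D+1)$,
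\[
\sup_{x\in[-1,1]^d}|f_\theta(x)-f_{\theta'}(x)|\le L\,\Gamma^L\|\theta-\theta'\|_\infty .
\]
\end{lemma}

\begin{proof}
The units of layer $j$ are bounded by $\Gamma^j$. Their largest difference $e_j$ between the two networks satisfies $e_0=0$ and $e_j\le\Gamma e_{j-1}+\Gamma^j\|\theta-\theta'\|_\infty$.
\end{proof}

Finally, we recall the form of \citet[Theorem 5]{SH} that we use.

\begin{lemma}\label{lem_SH}
Let $g$ be a function on $[-1,1]^{d'}$ with $\|g\|_{\mathcal C_\beta}\le B$, and let $\delta\in(0,1]$. There is a ReLU network with weights in $[-1,1]$ that approximates $g$ uniformly within $\delta$. Its depth is at most $C\log(2/\delta)$, and its width and number of nonzero weights are at most $C\delta^{-d'/\beta}\log(2/\delta)$, where $C$ depends only on $d',\beta,B$.
\end{lemma}

\end{document}
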